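# Max-Based and Sum-Based Full Information Estimation: The Exponential Price of a Common Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full information estimation (FIE) turns a time-discounted incremental input/output-to-state stability (i-IOSS) estimate into a robust stability guarantee with nearly the same gain. The estimate, the cost function and the guarantee are either all max-based or all sum-based. We show that a single estimator cannot in general provide both guarantees. We consider quadratic gain functions with a common exponential discount, and we call the ratio of an estimator's gain to the best i-IOSS gain its loss. Over planar piecewise linear systems, the two losses cannot both be bounded. For linear time-invariant systems of order $n$ with the maximum norm on the state, let $S_n(M)$ be the worst-case sum-based loss that must be accepted for a max-based loss of at most $M$. For $1<M\le\sqrt n/30$ and an absolute constant $C_0$, we prove
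$$(1-M^{-2})^{-n/33}\le S_n(M)\le(1-M^{-2})^{-C_0n\ln(2M)}.$$
The lower bound applies to all estimators, including nonlinear and time-varying ones. Finally, the stationary Kalman filter, under its standard existence conditions, has a worst-case max-based loss of order exactly $n\ln n$.

*Keywords:* Full information estimation, Moving horizon estimation, Robust stability, Detectability, Fundamental limitations

## 1 Introduction

A state estimator usually has to cope with several kinds of disturbances. Some are small but persistent, and others are large but short. A max-based error bound suits the first kind and a sum-based bound suits the second. Since the kind is rarely known in advance, one would like an estimator that is good in both senses. Full information estimation (FIE) and moving horizon estimation (MHE) are natural candidates, because their cost functions can be adapted to the desired bound.

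Both kinds of cost have been used to prove robust stability. A max-term is added to a least-squares cost in [9], and plain least squares is treated in [18]. A Lyapunov analysis of discounted least squares is given in [22], and the passage from FIE to MHE is studied in [8]. These results rest on incremental input/output-to-state stability (i-IOSS), which was introduced in [23]. Time-discounted versions of it are developed in [1, 11].

Knüfer and Müller [12] treat the max-based and the sum-based case in one argument, using a placeholder $\oplus$ for the two operations. They show that each i-IOSS estimate yields an FIE scheme with the same gains up to absolute constants. The meaning of $\oplus$, however, must be the same in the i-IOSS estimate, in the cost and in the result. A system that satisfies both estimates therefore receives two different estimators. We ask whether their theorem can be improved so that one estimator, of whatever type, inherits both estimates.

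For linear systems and linear filters, the two gains are the $\ell_1$ norm and the $\mathcal H_2$ norm. Mixed $\ell_1/\mathcal H_2$ synthesis, e.g., [20], computes the trade-off between them for a given plant. The trade-off between the Kalman filter and energy-bounded adversaries is studied in [7, 14], and [4] compares the $\ell_1$ and $\mathcal H_\infty$ norms of a given system in terms of its order. These works do not say how severe the conflict between the two i-IOSS gains can be, or whether a nonlinear estimator can resolve it.

Our contributions are the following. They concern quadratic gain functions with a common exponential discount. The *loss* of an estimator is its gain divided by the best i-IOSS gain of the same type.

1. For any two numbers, there is a planar piecewise linear system on which no estimator keeps its two losses below these numbers (Theorem 8).
2. For linear time-invariant systems of order $n$ with the maximum norm on the state, a max-based loss of at most $M$ can force a sum-based loss exponential in $n/M^2$ (Theorem 9). We prove an upper bound whose exponent matches up to a factor $O(\ln(2M))$ for $1<M\le\sqrt n/30$ (Theorems 10 and 15). In particular, retaining the max-based guarantee of [12] costs a factor $e^{\Theta(n)}$ in the worst case.
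3. The max-based FIE has an unbounded sum-based loss already over scalar systems. The stationary Kalman filter, which is the steady state of the sum-based FIE, has a worst-case max-based loss of order $n\ln n$ (Section 5).

Several tools come from other fields. The lower bounds use exponential sums with small values from Turán's power sum theory [3, 5]. The upper bound uses filters that reproduce the solutions of a linear recurrence, an idea of Juditsky and Nemirovski, see [19]. The $\ell_1$ bound for our filter is of the type of Schäffer's theorem [21], whose connection with power sums appears in [6]. Raising an exponential sum to a power is a classical device, cf. [17]. The example for the Kalman filter uses an extremal function of Landau [13].

Section 2 introduces the gains and losses. Sections 3 and 4 contain the lower and the upper bounds. Section 5 examines the two schemes of [12], and Section 6 concludes.

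## 2 Preliminaries and Setup

As in [12], we consider systems
$$x(t+1)=f(x(t),u(t),w(t)),\qquad y(t)=h(x(t),u(t),v(t)) \tag{1}$$
on metric spaces with metrics $|\cdot,\cdot|$. The input $u$ is known. The disturbance $d=(w,v)$ is unknown and has nominal value $0$. Two solutions are *indistinguishable* at time $t$ if their inputs and outputs agree on $\{0,\dots,t-1\}$. Let $\mathcal L$ be the set of nonincreasing functions $\mathbb N\to[0,\infty)$ that tend to zero. The letter $C$ denotes absolute constants whose value may change from line to line.

Fix a discount factor $\lambda\in(0,1]$. We need both meanings of $\oplus\in\{\max,+\}$ at once, so we use it as an index:
$$\|d,\tilde d\|_{\oplus,t}^2:=\bigoplus_{\tau=1}^t\lambda^{2\tau}\Big(|w(t-\tau),\tilde w(t-\tau)|^2\oplus|v(t-\tau),\tilde v(t-\tau)|^2\Big).$$
We abbreviate $\|d,0\|_{\oplus,t}$ by $\|d\|_{\oplus,t}$.

**Definition 1 (i-IOSS Gains).** $\Gamma_\oplus$ is the infimum of all $\Gamma\ge0$ for which there is $\sigma\in\mathcal L$ such that
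$$|x(t),\tilde x(t)|\le\sigma(t)\lambda^t|x(0),\tilde x(0)|+\Gamma\|d,\tilde d\|_{\oplus,t} \tag{2}$$
holds for all $t$ and all solutions that are indistinguishable at time $t$.

We always have $\Gamma_+\le\Gamma_{\max}$, and we only consider systems with $0<\Gamma_+\le\Gamma_{\max}<\infty$.

**Definition 2 (Estimator Gains and Losses).** An *estimator* is any family of maps that assign an estimate $\hat x(t)$ to a prior $\bar x_0$ and to the inputs and outputs before time $t$. Its gain $\hat\Gamma_\oplus$ is the infimum of all $\Gamma\ge0$ for which there is $\sigma\in\mathcal L$ such that
$$|x(t),\hat x(t)|\le\sigma(t)\lambda^t|x(0),\bar x_0|+\Gamma\|d\|_{\oplus,t} \tag{3}$$
holds for all $t$, all priors and all solutions. Its *max-loss* is $\hat\Gamma_{\max}/\Gamma_{\max}$, and its *sum-loss* is $\hat\Gamma_+/\Gamma_+$.

**Remark 3.** Let $\lambda<1$. After squaring and an arbitrarily small increase of $\Gamma$, (2) is the i-IOSS estimate of [12] with $\alpha(r)=r^2$ and $\gamma(r,\tau)=\delta(r,\tau)=\Gamma^2\lambda^{2\tau}r^2$. It is restricted to indistinguishable solutions, which is the only case used in the proof of their FIE theorem. With exact minimization, that theorem provides one estimator with max-loss at most $2$ and another with sum-loss at most $2\sqrt2$, up to arbitrarily small slack. Both gains are deterministic worst-case quantities. For a nonlinear estimator, $\hat\Gamma_+$ is not a statement about error variance.

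The next result shows that FIE with a suitable cost is a best common estimator up to a factor of two. Its arguments are standard in optimal recovery [16], and part c) is McShane's formula [15]. For $a,b>0$ and $\sigma\in\mathcal L$, define the *two-cost function*
$$J_t(x,d):=\sigma(t)\lambda^t|x(0),\bar x_0|+\min\{a\|d\|_{\max,t},\ b\|d\|_{+,t}\}.$$
Minimizing $J_t$ amounts to solving one max-based and one sum-based problem and keeping the cheaper solution. We call $(a,b)$ *admissible* if, for some $\sigma$,
$$|x(t),\tilde x(t)|\le J_t(x,d)+J_t(\tilde x,\tilde d) \tag{4}$$
holds for all $t$, all priors and all solutions that are indistinguishable at time $t$.

**Proposition 4.**

a) If some estimator has $\hat\Gamma_{\max}<a$ and $\hat\Gamma_+<b$, then $(a,b)$ is admissible.

b) Let $(a,b)$ be admissible. Every FIE that minimizes $J_t$ up to a factor $A\ge1$ over the solutions matching the data has $\hat\Gamma_{\max}\le(1+A)a$ and $\hat\Gamma_+\le(1+A)b$.

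c) If $(a,b)$ is admissible and the state space is $\mathbb R^n$ with the maximum norm, then some estimator has $\hat\Gamma_{\max}\le a$ and $\hat\Gamma_+\le b$.

**Proof:** a) Both solutions receive the same estimate. For a suitable $\sigma$, each error is at most the value of $J_t$ on the respective solution.

b) Apply (4) to the true and the selected solution.

c) Let $\hat x_i(t)$ be the infimum of $\tilde x_i(t)+J_t(\tilde x,\tilde d)$ over all solutions matching the data. The true solution is a candidate, so $\hat x_i(t)\le x_i(t)+J_t(x,d)$. By (4), $\hat x_i(t)\ge x_i(t)-J_t(x,d)$. $\square$

A *linear system of order $n$* has the form
$$x(t+1)=Fx(t)+Gw(t),\qquad y(t)=Hx(t)+Ev(t),\qquad x(t)\in\mathbb R^n, \tag{5}$$
where the effect of known inputs has been subtracted. From now on, states carry the maximum norm, and $w$ and $v$ carry Euclidean norms. Other state norms are discussed in Remark 16.

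**Definition 5 (Price of a Common Estimator).** For a linear system and $M>1$, take the infimum of the sum-losses of all estimators with max-loss at most $M$. We define $S_n(M)$ as the supremum of this quantity over all linear systems of order at most $n$.

For linear systems no loss is below one. Indeed, if $(x,d)$ has zero output, then so does $(-x,-d)$. Averaging (3) over these two solutions with prior $0$ gives (2).

**Remark 6.** All systems below have positively homogeneous $f$ and $h$. Multiplying every signal at time $t$ by $\lambda^t$ turns solutions of $(f,h)$ into solutions of $(\lambda f,h)$. It also turns (2) and (3) with discount $1$ into the same inequalities with discount $\lambda$. We therefore set $\lambda=1$ in what follows. The results transfer to every $\lambda\in(0,1)$, and $S_n(M)$ does not depend on $\lambda$.

## 3 Lower Bounds for Arbitrary Estimators

Consider a bank of lightly damped oscillators. A small persistent disturbance can bring them into phase at one instant while the output stays small at all earlier times. The resulting peak looks exactly like one faulty measurement. A max-based guarantee forces the estimator to believe the peak, whereas a sum-based guarantee forces it to discard the peak.

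**Proposition 7.** Let $m,N\ge1$ be integers and $\mu\in(0,1)$.

a) Suppose that $\omega_1,\dots,\omega_m\in\mathbb R$ satisfy
$$\Big|\frac1m\sum_{j=1}^m\cos(\omega_j\tau)\Big|\le\mu\qquad\text{for }\tau=1,\dots,N. \tag{6}$$
Then there is a linear system of order $2m+1$ on which every estimator with max-loss at most $M$ and sum-loss at most $S$ satisfies
$$S\ge\tfrac12\,\mu\,(1-M\mu)\sqrt N. \tag{7}$$

b) For all $N$ and $\mu$, there is a piecewise linear system of order two with the same property.

**Proof:** Both systems have the state $x=(\xi,\zeta)$ and the form
$$\xi(t+1)=\rho U\xi(t)+u(t)+\tfrac1Nw(t),\qquad\zeta(t+1)=h_0(\xi(t)),\qquad y(t)=h_0(\xi(t))+v(t). \tag{8}$$
Here $\rho=1-1/N$, the matrix $U$ is orthogonal, and the scalar function $h_0$ has Lipschitz constant $2/\mu$ for the Euclidean norm $|\cdot|_2$.

Let $\Delta$ denote the difference of two indistinguishable solutions. Since $\sum_{\tau\ge0}\rho^{2\tau}\le\sum_{\tau\ge0}\rho^\tau=N$, we have
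$$|\Delta\xi(t)|_2\le\rho^t|\Delta\xi(0)|_2+\min\{\|\Delta d\|_{\max,t},\ N^{-1/2}\|\Delta d\|_{+,t}\}.$$
For $t\ge1$, we also have $|\Delta\zeta(t)|=|\Delta v(t-1)|$ and $|\Delta\zeta(t)|\le\frac2\mu|\Delta\xi(t-1)|_2$. Hence
$$\Gamma_{\max}\le1,\qquad\Gamma_+\le\frac{2}{\mu\sqrt N}.$$

We construct two solutions that start at the prior $0$, share their input, and produce $y(0)=\dots=y(N-1)=0$ and $y(N)=1$. The first has $\|d\|_{\max,N+1}\le\mu$ and $\zeta(N+1)=1$. The second has $\|\tilde d\|_{+,N+1}=1$ and $\tilde\zeta(N+1)=0$. Their existence shows $\Gamma_+>0$. Both receive the same estimate, so (3) gives
$$1\le M\Gamma_{\max}\,\mu+S\,\Gamma_+\le M\mu+\frac{2S}{\mu\sqrt N},$$
which is (7).

a) Omit $u$, and let $U$ be block diagonal with plane rotations by $\omega_1,\dots,\omega_m$. Put $e=m^{-1/2}(1,0,\dots,1,0)^\top$ and $h_0(\xi)=\frac2\mu e^\top\xi$. The first solution is
$$\xi(t)=\frac{\mu t}{2N}\,U^{t-N}e,\qquad0\le t\le N.$$
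It is generated by $w(t)=\frac\mu2(1+t/N)U^{t+1-N}e$ for $t<N$, and $|w(t)|\le\mu$. Moreover,
$$h_0(\xi(t))=\frac tN\cdot\frac1m\sum_j\cos(\omega_j(N-t)).$$
By (6), this has modulus at most $\mu$ for $t<N$, and it equals $1$ for $t=N$. Choose $v(t)=-h_0(\xi(t))$ for $t<N$, and $d(N)=0$. The second solution has $\tilde x\equiv0$, and its only nonzero disturbance is $\tilde v(N)=1$.

b) Let $\xi$ be scalar, $U=1$ and $h_0(\xi)=\frac2\mu\max\{\xi,0\}$. The second solution again has the single disturbance $\tilde v(N)=1$. Choose $u$ such that $\tilde\xi(0)=\tilde\xi(N)=0$ and $\tilde\xi(t)=-\mu/2$ for $0<t<N$. The first solution uses the same input, $v\equiv0$, $w(t)=\frac\mu2(1+t/N)$ for $t<N$, and $w(N)=0$. Then $\xi(t)=\tilde\xi(t)+\frac{\mu t}{2N}$. This is nonpositive for $t<N$ and equals $\mu/2$ for $t=N$. $\square$

The systems (8) are globally Lipschitz and incrementally exponentially stable. They also satisfy the full i-IOSS estimates of [12], including the input and output terms, with disturbance gains arbitrarily close to the bounds above.

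**Theorem 8 (Nonlinear Systems).** For all $M,S\ge1$, there is a piecewise linear system of order two on which no estimator has max-loss at most $M$ and sum-loss at most $S$.

**Proof:** Use Proposition 7 b) with $\mu=1/(2M)$ and $N>64M^2S^2$. $\square$

For linear systems, the question is how long $m$ oscillators can stay out of phase.

**Theorem 9 (Linear Systems).** Let $M>1$ and $q:=1-M^{-2}$.

a) For $n\ge11$,
$$S_n(M)\ge\frac{1}{28M}\,q^{-(n-10)/16}.$$

b) If $\ell\ge2$ is an integer and $M\le\sqrt n/(4\ell)$, then
$$S_n(M)\ge\tfrac16(n/4)^{(\ell-1)/2}.$$

**Proof:** a) Following [5], we choose the frequencies at random. Let $m=\lfloor(n-1)/2\rfloor$, and let the $\omega_j$ be independent and uniform on $[0,2\pi)$. Fix $\tau\ge1$, and let $X$ be the average in (6). If $X\ge\mu$, the inequality of arithmetic and geometric means gives
$$\prod_j\big(1-\mu\cos(\omega_j\tau)\big)\le(1-\mu^2)^m.$$
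The reciprocal of each factor has expectation $(1-\mu^2)^{-1/2}$. By Markov's inequality and symmetry,
$$\mathbb P(|X|\ge\mu)\le2(1-\mu^2)^{m/2}.$$

Take $\mu^2=1-\sqrt q$ and $N=\lfloor q^{-m/4}/3\rfloor$. If $N=0$, the claimed bound is less than one and is trivial. Otherwise $N\ge q^{-m/4}/6$, and a union bound shows that (6) holds with probability at least $1/3$.

Since $M\mu=(1+\sqrt q)^{-1/2}$, we have $\mu\ge1/(\sqrt2M)$ and $1-M\mu\ge\sqrt q/4$. Then (7) gives $S\ge q^{-(m-4)/8}/(28M)$. Finally, $m\ge(n-2)/2$.

b) We use [3, Lemma 1], a consequence of Katz's character sum estimate [10]. It states that, for every prime power $m$ and every integer $\ell\ge2$, there are complex numbers $z_1,\dots,z_m$ of modulus one with
$$\Big|\sum_jz_j^\tau\Big|\le(\ell-1)\sqrt m\qquad\text{for }1\le\tau\le m^\ell-2.$$
Let $m$ be the largest power of two with $2m+1\le n$, so that $m\ge n/4$. Then (6) holds with $\mu=(\ell-1)/\sqrt m$ and $N=m^\ell-2\ge m^\ell/2$. Since $M\mu\le1/2$, (7) gives $S\ge m^{(\ell-1)/2}/6$. $\square$

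Theorems 8 and 9 cover FIE and MHE with any cost function, horizon and prior. Their proofs use only exact priors, so a weaker initial term in (3) would not help. For $M=2$, which is the max-based guarantee of [12], part a) gives a sum-loss of at least $\frac1{56}(4/3)^{(n-10)/16}$.

## 4 Upper Bounds for Linear Systems

In contrast to Theorem 8, the price for linear systems is bounded in terms of the order alone. It does not depend on time constants, conditioning, or the number of disturbances and outputs.

**Theorem 10.** Let $n\ge2$, $k\ge1$ and $D=\binom{n+k-1}{k}$. Every linear system of order at most $n$ has an estimator with max-loss at most $(100D)^{1/(2k)}$ and sum-loss at most $425D^4$.

The proof shows that a peak of a linear system of order $n$ cannot be too isolated. We first reduce the problem to solutions on an infinite past.

Since $\Gamma_{\max}<\infty$, the pair $(F,H)$ is detectable. Call $L$ *stabilizing* if $F_L:=F-LH$ is Schur, and put $G_L:=[G,\,-LE]$. Every solution with zero output satisfies
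$$x(t+1)=F_Lx(t)+G_Ld(t). \tag{9}$$
Let $\mathcal Z$ be the space of bounded solutions $(x,d)$ with zero output that are defined on the whole past and end with the state $x(0)$. Write $\|d\|_\oplus$ for the norms over the whole past. Letting the initial time tend to $-\infty$ in (2) gives
$$|x(0)|\le\Gamma_\oplus\|d\|_\oplus\qquad\text{on }\mathcal Z. \tag{10}$$

For a sequence $g=(g_\tau)_{\tau\ge1}$ of row vectors $g_\tau=(g^w_\tau,g^v_\tau)$, put
$$\|g\|_1=\sum_\tau(|g^w_\tau|+|g^v_\tau|),\qquad\|g\|_2^2=\sum_\tau|g_\tau|^2,\qquad(g*d)(t)=\sum_\tau g_\tau d(t-\tau).$$
Fix a row vector $c$ that selects one state coordinate, and let $g^L_\tau:=cF_L^{\tau-1}G_L$. This is the error response, in that coordinate, of the observer with gain $L$.

For bounded $d$, let $x$ be the bounded solution of (9). Each component of $Hx(t)+Ev(t)$ with $t\le-1$ is a functional of $d$ given by an exponentially decaying sequence. Let $\mathcal M_L$ be the span of these sequences. They are the responses of the observer's past innovations. A bounded $d$ belongs to a solution in $\mathcal Z$ if and only if it annihilates $\mathcal M_L$. By shift invariance, every $g\in g^L+\mathcal M_L$ satisfies $cx(t)=(g*d)(t)$ on $\mathcal Z$ for all $t\le0$.

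We use the following standard facts [2]. Suppose the system is detectable and stabilizable, and it is driven by white noise with positive definite measurement covariance. Then the stationary Kalman filter is an observer with a stabilizing gain. Its innovations are white, its error is uncorrelated with past innovations, and it minimizes the error variance of every coordinate among linear filters.

**Lemma 11.** Let $a>\Gamma_{\max}$ and $b>\Gamma_+$.

a) For every stabilizing $L$, there is $\hat g\in g^L+\mathcal M_L$ with $\|\hat g\|_1<a$.

b) There is a stabilizing $L$ with $\|g^L\|_2<b$.

**Proof:** The norm $\|\cdot\|_{\max}$ is dual to $\|\cdot\|_1$. By the Hahn–Banach theorem, the $\|\cdot\|_1$-distance from $g^L$ to $\mathcal M_L$ is the supremum of $cx(0)$ over $\mathcal Z$ subject to $\|d\|_{\max}\le1$. Together with (10), this proves a).

In the same way, there is $g\in g^L+\mathcal M_L$ with $\|g\|_2<b$. It is the error response of the observer corrected by finitely many past innovations. For standard white noise $d$, this filter has stationary error variance $\|g\|_2^2<b^2$.

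Now add independent white noise of small positive variance to every state and output equation. The variance of this filter stays below $b^2$. The stationary Kalman filter of the perturbed system has a stabilizing gain and does at least as well. Removing the added noise cannot increase its variance, which proves b). $\square$

**Lemma 12.** Let $a,b>0$. Suppose that
$$|x(0)|\le a\|d'\|_{\max}+b\|d''\|_+$$
for all $(x,d)\in\mathcal Z$ and all splittings $d=d'+d''$. Then $((1+\varepsilon)a,(1+\varepsilon)b)$ is admissible for every $\varepsilon>0$.

**Proof:** Let $N_t(d)$ be the minimum of $a\|d'\|_{\max,t}+b\|d''\|_{+,t}$ over all splittings. This is a norm, and it is at most $\min\{a\|d\|_{\max,t},b\|d\|_{+,t}\}$. Let $\sigma_0(t)\in[0,\infty]$ be the least constant such that
$$|x(t)|\le\sigma_0(t)|x(0)|+(1+\varepsilon)N_t(d) \tag{11}$$
for all zero-output solutions on $\{0,\dots,t\}$. Applying (11) to the difference of two indistinguishable solutions gives (4). It therefore suffices to show that $\sigma_0$ is finite and tends to zero.

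If $x(0)=0$, the solution extends by zero to a shifted element of $\mathcal Z$, so $|x(t)|\le N_t(d)$. In general, subtract a zero-output solution with the same initial state, chosen to depend linearly on that state. This shows $\sigma_0(t)<\infty$.

Suppose $\sigma_0$ does not tend to zero. Then there are $\eta>0$, times $t_j\to\infty$ and zero-output solutions with
$$1=|x_j(t_j)|>\eta|x_j(0)|+(1+\varepsilon)N_{t_j}(d_j).$$
The initial states and the optimal splittings are uniformly bounded, and by (9) so are the trajectories. Shift $t_j$ to $0$ and pass to a pointwise convergent subsequence. The limit lies in $\mathcal Z$, has $|x(0)|=1$, and has a splitting with $a\|d'\|_{\max}+b\|d''\|_+\le1/(1+\varepsilon)$. This contradicts the hypothesis. $\square$

The next lemma predicts a free response from its past with weights that are spread over many samples. We identify a sequence with its power series.

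**Lemma 13.** Let $\tilde F\in\mathbb R^{D\times D}$ be Schur, let $T_0\ge D$ be an integer, and put $T=4D^2T_0$. There are real sequences $\varphi$ and $\psi$ with
$$\tilde F^{\,T}=\sum_{s=1}^T(\varphi_s+\psi_s)\tilde F^{\,T-s}$$
and
$$\|\varphi\|_1\le2\sqrt D,\qquad\|\varphi\|_2\le\sqrt{7D/T_0},\qquad\|\psi\|_1\le\tfrac14.$$

**Proof:** Write $p(z)=\det(I-z\tilde F)=\prod_j(1-\nu_jz)$, and let $R=e^{1/T_0}$. Put $\tilde\nu_j=\nu_j$ if $|\nu_j|\le1/R$, and $\tilde\nu_j=1/(R^2\bar\nu_j)$ otherwise. Then $|\tilde\nu_j|\le1/R$ for all $j$.

The real rational function
$$B(z)=\prod_j\frac{1-\nu_jz}{1-\tilde\nu_jz}$$
has no poles in $|z|\le R$ and satisfies $B(0)=1$. On $|z|=R$, each nontrivial factor has modulus $|\nu_j|R\le R$. For $\varphi:=1-B$, Parseval's identity gives
$$\sum_{s\ge1}R^{2s}\varphi_s^2\le R^{2D}-1\le7D/T_0.$$
This proves the bound on $\|\varphi\|_2$. Since $\sum_{s\ge1}R^{-2s}\le T_0/2$, the Cauchy–Schwarz inequality gives $\|\varphi\|_1\le2\sqrt D$.

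Let $Q(z)=\prod_j\big(1-(\tilde\nu_jz)^{4DT_0}\big)$ and $\psi:=B(1-Q)$. Then
$$\|\psi\|_1\le3\sqrt D\big((1+e^{-4D})^D-1\big)\le6D^{3/2}e^{-4D}\le\tfrac14.$$
Finally, $1-\varphi-\psi=BQ$ has constant term $1$, and it is the product of $p$ and a polynomial of degree at most $T-D$. The matrix identity follows from the Cayley–Hamilton theorem. $\square$

We apply this predictor to the $k$-th power of a free response. Taking the $k$-th root afterwards reduces the factor $\sqrt D$ to $D^{1/(2k)}$.

**Proposition 14.** Consider a linear system of order $n$. Let $k\ge1$, $D=\binom{n+k-1}{k}$, $a>\Gamma_{\max}$ and $b>\Gamma_+$. For all $(x,d)\in\mathcal Z$ and all splittings $d=d'+d''$,
$$|x(0)|\le(9\sqrt D)^{1/k}\,a\,\|d'\|_{\max}+424\,k^2D^{3/2}\,b\,\|d''\|_+. \tag{12}$$

**Proof:** Put $\alpha=\|d'\|_{\max}$ and $\beta=\|d''\|_+$, which we may assume finite. Fix a coordinate $\zeta=cx$, and let $P=\sup_{t\le0}|\zeta(t)|<\infty$. We show that $P$ is at most the right-hand side of (12).

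Choose $L$ and $\hat g$ by Lemma 11. Then $\zeta=\zeta'+\zeta''$ with $\zeta'=\hat g*d'$ and $\zeta''=\hat g*d''$. By Young's inequality,
$$\sup_t|\zeta'(t)|\le a\alpha,\qquad\sum_{t\le0}\zeta''(t)^2\le a^2\beta^2. \tag{13}$$

*Step 1: the window.* Let $T_0=\lfloor a^2/(800k^2D^2b^2)\rfloor$. If $T_0<D$, then $a\le29kD^{3/2}b$, and the bound $P\le a\alpha+a\beta$ from (13) suffices. Assume $T_0\ge D$, and put $T=4D^2T_0$. Then
$$b\sqrt{2T}\le\frac a{10k},\qquad\sqrt{7D/T_0}\le106\,kD^{3/2}\,\frac ba. \tag{14}$$

Fix $t\le0$. For $0\le s\le T$, let $\zeta_0(s):=cF_L^{T-s}x(t-T)$ be the free response of (9) at time $t-s$. The forced response involves at most $T$ samples of $d$, and $\|g^L\|_2<b$. Hence
$$|\zeta(t-s)-\zeta_0(s)|\le b(\sqrt{2T}\alpha+\beta)\le r:=\frac{a\alpha}{10k}+b\beta. \tag{15}$$
If $P\le10kr=a\alpha+10kb\beta$, we are done. So assume $P>10kr$, and put $\bar P=P+r$ and $P_0=a\alpha+r$.

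*Step 2: prediction of the $k$-th power.* Under the map $F_L$, the $D$ monomials of degree $k$ in the state evolve by a real matrix $\tilde F$. Its eigenvalues are products of $k$ eigenvalues of $F_L$, so it is Schur. The $k$-th power of a coordinate is one of these monomials. Lemma 13 therefore gives
$$\zeta_0(0)^k=\sum_{s=1}^T(\varphi_s+\psi_s)\,\zeta_0(s)^k.$$
By (13) and (15), we have $|\zeta_0(s)|\le\bar P$ and $|\zeta_0(s)|\le P_0+|\zeta''(t-s)|$. The mean value theorem yields
$$|\zeta_0(s)|^k\le P_0^k+k\bar P^{k-1}|\zeta''(t-s)|.$$
Use this bound for the terms with $\varphi$, and the bound $\bar P^k$ for the terms with $\psi$. With the Cauchy–Schwarz inequality, (13) and (14), we obtain
$$|\zeta_0(0)|^k\le2\sqrt D\,P_0^k+106\,k^2D^{3/2}\,\bar P^{k-1}b\beta+\tfrac14\bar P^k. \tag{16}$$

*Step 3: absorption.* The right-hand side of (16) does not depend on $t$. By (15), the supremum over $t$ of the left-hand side is at least
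$$(\bar P-2r)^k\ge\Big(1-\frac1{5k}\Big)^k\bar P^k\ge\tfrac45\bar P^k.$$
Thus one of the first two terms in (16) is at least $\bar P^k/4$. This means that
$$\bar P\le(8\sqrt D)^{1/k}P_0\qquad\text{or}\qquad\bar P\le424\,k^2D^{3/2}b\beta.$$
Since $P_0=(1+\frac1{10k})a\alpha+b\beta$ and $8(1+\frac1{10k})^k<9$, both cases imply (12). $\square$

**Proof of Theorem 10:** The constants in (12) increase with the order, and $k<D$ for $n\ge2$. Apply Proposition 14, Lemma 12 and Proposition 4 c). Choose $a/\Gamma_{\max}$, $b/\Gamma_+$ and $1+\varepsilon$ sufficiently close to one. $\square$

We now compare the two bounds.

**Theorem 15 (Price of a Common Estimator).** There is an absolute constant $C_0$ such that, for $1<M\le\sqrt n/30$,
$$(1-M^{-2})^{-n/33}\le S_n(M)\le(1-M^{-2})^{-C_0\,n\ln(2M)}. \tag{17}$$

**Proof:** Let $q=1-M^{-2}$, and note that $n>900$. Theorem 9 b) with $\ell=3$ gives $S_n(M)\ge n/24\ge28M$. Multiplying this by the bound of Theorem 9 a) gives $S_n(M)^2\ge q^{-(n-10)/16}$. This implies the lower bound.

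For the upper bound, first let $M\ge24$, and take $k=\lceil544\,n/M^2\rceil$. From $D\le(e(1+n/k))^k$ we get
$$(100D)^{1/k}\le100e(1+n/k)\le M^2.$$
Theorem 10 therefore gives
$$S_n(M)\le(100D)^4\le M^{8\lceil544\,n/M^2\rceil}. \tag{18}$$
The claim follows because $n/M^2\ge1$ and $M^{-2}\le\ln(1/q)$.

Now let $M<24$, and take $k=jn$ with $j=\lceil64/q^2\rceil$. Then $D\le(e(1+j))^n$ and
$$\frac{\ln(100D)}{2k}\le\frac{\ln(544j)}{2j}\le\frac4{\sqrt j}\le\frac q2\le\ln M.$$
Hence $\ln S_n(M)\le\ln425+4n\ln(e(1+j))$. Since $q\le1-24^{-2}$, this is at most $Cn\ln(1/q)$. $\square$

Three consequences are worth stating.

- For every fixed $M>1$, the price is $e^{\Theta(n)}$ as $n\to\infty$.
- For $M=1+\varepsilon$ with $0<\varepsilon\le1/2$ and large $n$, it is $\varepsilon^{-\Theta(n)}$, with absolute constants in the exponent.
- By Theorem 9 b) and (18), which holds for all $M\ge24$, the price is polynomially bounded in $n$ if and only if $M$ is at least a constant multiple of $\sqrt n$.

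For growing $M$, the exponents in (17) differ by a factor of order $\ln M$, and we do not close this gap. A corresponding logarithm separates the general upper and lower bounds for power sums in [5] and [17], see [3].

**Remark 16.** Lemmas 11 and 12 and Proposition 14 hold for any norm on the state if $c$ ranges over the dual unit sphere. In Step 2, the $k$-th power is then a linear combination of the monomials. By Proposition 4 b), the two-cost FIE with $A=1$ attains twice the losses of Theorem 10 in every norm. The bounds of Theorem 9 also hold for the Euclidean norm, because the coordinates $\xi$ in (8) can be scaled down arbitrarily.

**Remark 17.** The two-cost FIE induces an MHE scheme with filtering prior, as in [12]. Choose the horizon $K$ such that $\kappa:=(1+A)\sigma(K)<1$. Iterating (4) over consecutive windows shows that the gains in Proposition 4 b) increase by at most the factor $1/(1-\kappa)$. Hence a sufficiently long finite horizon comes arbitrarily close to the bounds for the two-cost FIE.

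## 5 The Max-Based and the Sum-Based Scheme

We finally measure each of the two schemes of [12] in the sense for which it was not designed. The max-based scheme can be arbitrarily bad already in order one.

**Proposition 18 (Max-Based FIE).** Let $1/\varepsilon\ge2$ be an integer, and consider
$$x(t+1)=x(t)+\varepsilon w(t),\qquad y(t)=x(t)+v(t).$$
Every FIE that exactly minimizes the maximum of $\|d\|_{\max,t}$ and a prior term vanishing at $\bar x_0$ has sum-loss at least $(1-\varepsilon)/\sqrt{8\varepsilon}$.

**Proof:** Equation (9) with $L=\varepsilon$ shows that $\Gamma_{\max}\le2$ and $\Gamma_+\le\sqrt{2\varepsilon}$. Let $x\equiv0$, $\bar x_0=0$ and $t>1/\varepsilon+1$, and let $v(t-1)=1$ be the only disturbance.

The candidate that rises from $0$ to $1/2$ with $w=1/2$ and then stays constant matches the data at cost $1/2$. Every minimizer therefore has $|\hat v(t-1)|\le1/2$ and $|\hat w(t-1)|\le1/2$. Hence $\hat x(t)\ge(1-\varepsilon)/2$, while $\|d\|_{+,t}=1$. $\square$

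The sum-based scheme is a least-squares estimator. Its steady state is the Kalman filter for unit noise covariances. Its max-loss is bounded in terms of the order.

**Theorem 19 (Sum-Based FIE).** Consider linear systems with $E=I$ and $(F,G)$ stabilizable. The stationary Kalman filter has sum-loss one. For $n\ge7$, the supremum of its max-loss over such systems of order at most $n$ lies between $C_1n\ln n$ and $C_2n\ln n$, where $C_1,C_2>0$ are absolute constants.

The upper bound needs two facts about rational functions. The first is the bound of [4], in a form for row vectors.

**Lemma 20.** Let $\theta(z)=\sum_{j\ge0}\theta_jz^j$ be the row-valued transfer function of a stable, possibly complex, system of order at most $n$. Suppose $|\theta|\le1$ on the unit circle.

a) $\sum_{j\ge1}|\theta_j|\le2n$.

b) If $\theta$ is scalar, all partial sums of its series are bounded by $C\ln(n+2)$ on the unit circle.

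**Proof:** The block Hankel matrix $(\theta_{i+j+1})_{i,j\ge0}$ has rank at most $n$ and norm at most one. Its nuclear norm is thus at most $n$. This norm bounds the sum of the norms of the blocks on the diagonal, and likewise on the first superdiagonal. This proves a). The Hilbert–Schmidt norm of the same matrix gives $\sum_jj|\theta_j|^2\le n$.

For b), let $\Sigma_s$ be the partial sum of degree $s\ge1$. Put $\ell=\lceil s/n\rceil$ and $V=\frac1\ell\sum_{i=s}^{s+\ell-1}\Sigma_i$. Then
$$|V-\Sigma_s|\le\sum_{j=s+1}^{s+\ell-1}|\theta_j|\le\sqrt{(\ell-1)n/s}\le1.$$
The de la Vallée Poussin mean $V$ is the convolution of $\theta$ with the kernel
$$\frac{\sin((2s+\ell)\omega/2)\,\sin(\ell\omega/2)}{\ell\sin^2(\omega/2)}.$$
For $|\omega|\le\pi$, its modulus is at most $\min\{2s+\ell,\ \pi/|\omega|,\ \pi^2/(\ell\omega^2)\}$. Its integral is therefore at most $C\ln(2+s/\ell)\le C\ln(n+2)$. $\square$

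**Proof of Theorem 19:** *Upper bound.* Let $L$ be the Kalman gain and $g=g^L$. The two gains of the filter are the maxima of $\|g\|_1$ and $\|g\|_2$ over the coordinates $c$.

Let $\Theta(z)=\sum_{j\ge0}\Theta_jz^j$ be the transfer matrix from $d$ to the innovations, normalized to unit covariance. It has order at most $n$, and $\Theta\Theta^*=I$ on the unit circle. The rows of $z^\tau\Theta$ with $\tau\ge1$ form an orthonormal basis of $\mathcal M_L$, and $g\perp\mathcal M_L$. In particular, $d(-\tau)=g_\tau^\top$ defines an element of $\mathcal Z$. Then (10) gives $\|g\|_2\le\Gamma_+$, so the sum-loss is one.

Let $a>\Gamma_{\max}$. By Lemma 11 a), there is a polynomial row $r$ with $r(0)=0$ such that $\hat g=g+r\Theta$ satisfies $\|\hat g\|_1<a$. Orthogonality gives $r_\tau=\sum_{s\ge\tau}\hat g_s\Theta_{s-\tau}^\top$, that is,
$$r(z)=\sum_{s\ge1}\hat g_sz^s\sum_{j=0}^{s-1}\Theta_j^\top z^{-j}.$$
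Apply Lemma 20 b) to $e_1^*\Theta e_2$ for arbitrary unit vectors $e_1,e_2$. It follows that $|r|\le Ca\ln(n+2)$ on the unit circle. The same bound then holds for $g=\hat g-r\Theta$. Since $g$ has order at most $n$, Lemma 20 a) gives $\|g\|_1\le Can\ln(n+2)$.

*Lower bound.* Let $m=\lfloor(n-1)/3\rfloor\ge2$. Let $\Pi(z)=\sum_{j<m}\pi_jz^j$ be the Taylor polynomial of $(1-z)^{-1/2}$. Its coefficients are positive and strictly decreasing. By the Eneström–Kakeya theorem, it has no zeros in the closed unit disc. Landau's function [13]
$$\theta^{(1)}(z)=z^{m-1}\,\Pi(1/z)/\Pi(z)$$
is therefore a stable all-pass function, with $\theta^{(1)}(1)=1$.

We have $\Pi^2\equiv1/(1-z)$ modulo $z^m$, and $\pi_j\ge1/(2\sqrt j)$ for $j\ge1$. Taking the coefficient of $z^{m-1}$ in $\theta^{(1)}(z)/(1-z)$ gives
$$\Lambda:=\sum_{j<m}\theta^{(1)}_j=\sum_{j<m}\pi_j^2\ge\tfrac14\ln m.$$

For small $\varepsilon>0$, put
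$$\theta^{(2)}(z)=\prod_{j=1}^m\frac{\rho_j-z}{1-\rho_jz},\qquad\rho_j=1-\varepsilon^{2j},\qquad\theta=\theta^{(1)}\theta^{(2)}.$$
Realize $y=z\theta(z)w+v$ with $2m$ stable states, where $z$ acts as the unit delay. Scale these states so that their peak gain from $w$ is at most one. Append a delay line for $w$ whose last state is $\zeta(t)=w(t-m-1)$. The resulting system is stable and has order $3m+1\le n$. It satisfies $\Gamma_{\max}\le1$. It also satisfies $\Gamma_+>0$, because the state $w(t-1)$ does not affect the outputs before time $t$.

Under white noise, $y$ is white with variance two. The Kalman estimate of $\zeta(t)$ is thus $\frac12\sum_{j<m}\theta_j\,y(t-m+j)$. Its error response to $w$ is
$$g^w(z)=z^{m+1}-\tfrac12\,z\,\theta(z)\sum_{j<m}\theta_jz^{m-j}.$$

Let $\varepsilon\to0$. Then $\theta^{(2)}\to1$ locally uniformly in the open disc, so $\theta_j\to\theta^{(1)}_j$ for each $j$. Consider the points $z_i=1-\varepsilon^{2i+1}$, $0\le i\le m$. At $z_i$, the $j$-th factor of $\theta^{(2)}$ tends to $-1$ if $j\le i$, and to $1$ if $j>i$. Hence
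$$g^w(z_i)\to1-(-1)^i\Lambda/2.$$
The $\ell_1$ norm of a power series bounds its total variation on $[0,1]$. Therefore
$$\|g^w\|_1\ge\sum_{i=1}^m|g^w(z_i)-g^w(z_{i-1})|\to m\Lambda\ge\tfrac14m\ln m.$$
For small $\varepsilon$, the max-loss is at least $\frac15m\ln m$. $\square$

## 6 Conclusions

The FIE theorem of [12] requires a choice between the max-based and the sum-based formulation. For quadratic, exponentially discounted gains, we have shown that no estimator can avoid this choice in general. Over planar piecewise linear systems, the two guarantees cannot be combined with any fixed constants. Over linear systems of order $n$, a constant max-loss costs a sum-loss of $e^{\Theta(n)}$ in the worst case, and a polynomial sum-loss requires a max-loss of order at least $\sqrt n$. For each individual system, FIE with the two-cost function attains the best possible pair of gains up to a factor of two, apart from arbitrarily small slack.

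The factor $\ln(2M)$ between the exponents in Theorem 15 remains open. So does the price for sum-based estimates whose gain functions are not quadratic.
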